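# Multi-Agent Task Allocation with Exponential Distance Decay: A Tight Dimension Threshold under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the observation problem of Liu, Li, Jin, and Tang can be approximated. In that problem, $N$ agents are assigned to $M$ targets in $\mathbb R^d$, and detection probabilities decay exponentially with distance. The stated greedy guarantee is $1/2$. We consider one decision step with a common decay rate, one target per agent, and no binding fuel limit. For fixed $d\ge2$ and $\epsilon>0$, a centralized algorithm finds a $(1-\epsilon)$-optimal allocation in time $(N+M)^{O(1)}\exp(O((\log N)^{(d-1)/2}))$. This is polynomial for $d\le3$. For every $d\ge4$, under the Exponential Time Hypothesis (ETH), no smaller exponent than $(d-1)/2$ works for all $\epsilon$, even with equal priorities. Thus, under ETH, a polynomial-time approximation scheme exists exactly up to three dimensions. When rendezvous fuel budgets bind, reaching some constant ratio below one is NP-hard already in $\mathbb R^3$.

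## I. Introduction

Surveillance and satellite observation both require a team of agents to be divided among targets. When agents succeed independently, the expected priority of the detected targets is the weapon–target assignment objective [1], [2]. Maximizing it exactly is NP-hard [3].

Submodularity gives the standard guarantees. With one target per agent, the greedy ratio is $1/2$ [4], and continuous greedy achieves $1-1/e$ [5]. Demand queries add a small constant [6]. For concave-additive utilities, bounds in terms of local curvature are known [7]. A quasi-polynomial scheme is known for a different geometric problem, the pairing of cameras with targets [8].

Liu, Li, Jin, and Tang [9] propose the distributed greedy bundles algorithm (DGBA). They state the ratio $1/(q(1+\kappa_e))$ for a $q$-independence system and elemental curvature $\kappa_e$. Their application uses detection probabilities that decay exponentially with Euclidean distance. A later paper treats energy limits and local information, again with greedy guarantees [10].

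None of these guarantees uses the geometry of that application. To our knowledge, neither an approximation scheme nor an inapproximability bound was known for it. This paper supplies both. The contributions are as follows.

1. *Near-Optimal Allocation:* Assume a common decay rate, one target per agent, and no binding fuel limit. Then every fixed ratio $1-\epsilon$ is achievable in time $(N+M)^{O(1)}\exp(O((\log N)^{(d-1)/2}))$, for arbitrary positions and priorities (Theorem 1). This is a polynomial-time approximation scheme (PTAS) for $d\le3$.
2. *Matching Lower Bound:* In the same model, under ETH, the exponent $(d-1)/2$ is optimal for every $d\ge4$ (Theorem 2). In particular, no PTAS exists in four dimensions.
3. *Hardness from Fuel:* With binding rendezvous budgets, the three-dimensional problem has no PTAS unless $\mathrm P=\mathrm{NP}$, even when $q=1$ (Theorem 3).

The exponent has a simple source. A group of $N$ agents can saturate a target only from distance $L=O(\log N)$. A segment of length $L$ can be bent through a transverse grid of spacing $\sqrt L$ with constant detour. There are therefore about $L^{(d-1)/2}$ distinguishable long-range channels. The algorithm enumerates their loads, and the lower bound uses nearly that many as wires of a formula.

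Several ingredients are borrowed. The shifted quadtree with portals is due to Arora [11]. Square-root spacing appears in the Steiner spanners of Le and Solomon [12] and in directional multilevel summation [13]. Our tangent-ball identity is a discrete analogue of Glimm and Oliker's correspondence between two-reflector systems and quadratic optimal transport [14]. The routing combines Beneš networks [15] with the baker's map. The variable gadget is in the style of graph balancing reductions [16], and Theorem 3 uses the Delaunay neighborliness of the moment curve (see [17]).

*Notations:* $n=N+M$, and $\|\cdot\|$ is the Euclidean norm. $\mathbf 1_\Pi$ is the indicator vector of $\Pi$, and $\mathbf e_1,\mathbf e_2$ are coordinate vectors. The dimension is fixed throughout.

## II. Task Allocation Problems

### A. Problem Framework

**(1) Agents and Targets:** Agent $i\in\mathcal I=\{1,\dots,N\}$ is at $\mathbf p_i\in\mathbb R^d$. Target $j\in\mathcal J=\{1,\dots,M\}$ is at $\mathbf q_j\in\mathbb R^d$ and has priority $\rho_j>0$.

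**(2) Detection:** Agent $i$ detects target $j$ with probability $P_{ij}=e^{-\lambda\|\mathbf p_i-\mathbf q_j\|}$. We rescale so that $\lambda=1$.

**(3) Objective:** An allocation $\Pi\subseteq\mathcal I\times\mathcal J$ has utility

$$\mathcal O(\Pi)=\sum_j\rho_j\Big[1-\prod_{i:(i,j)\in\Pi}(1-P_{ij})\Big].\tag{1}$$

### B. Problem Definitions and Assumptions

**Problem 1.** Maximize (1) over allocations that give each agent at most one target. The optimal value is denoted $\mathrm{OPT}$.

**Assumption 1.** The data are rational and $N\ge2$. Running times omit a factor polynomial in the bit length of the data.

**Remark 1.** Problem 1 is one decision step in the regime simulated in [9]: the decay rate is common, fuel is sufficient, and DGBA stores one target per agent. Here $q=1$. Pairs with different targets do not interact, so $\kappa_e=1$ whenever $M\ge2$. The ratio stated in [9] is therefore $1/2$.

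## III. A Portal Algorithm for Task Allocation

Fix $\epsilon\in(0,1/2)$. Let $\xi$ be the reciprocal of an integer and at most a sufficiently small multiple of $\epsilon^3$. Algorithm 1 consists of three phases.

**Phase I: *Screening.*** Set $\hat\rho_j=\rho_j$. Each agent $i$ in turn picks a target maximizing $\hat\rho_jP_{ij}$ and multiplies that $\hat\rho_j$ by $1-\epsilon P_{ij}$. Call the resulting allocation $G$. Retain the targets whose final value satisfies $\hat\rho_j\ge\epsilon\rho_j$, and define

$$\pi(z)=\max_{j\text{ retained}}\rho_je^{-\|z-\mathbf q_j\|},\qquad W=\sum_i\pi(\mathbf p_i).$$

If no target is retained, return $G$.

**Phase II: *Planning.*** Work with the retained targets only. Round positions to $\xi\mathbb Z^d$ and priorities to powers of $1+\xi$. Within this phase, $\pi$ and $W$ refer to the rounded data. For each shift described below, compute a regular plan of nearly maximum value by dynamic programming. Convert the best plan to an allocation $\Pi'$ using Lemma 2.

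**Phase III: *Implementation.*** Round the fractional allocation $(1-\epsilon)\mathbf 1_{\Pi'}+\epsilon\mathbf 1_G$ using (F1) of Appendix A.

The objects in Phase II are defined next.

1. **Cells.** Put $L=\ln(N/\xi)$ and $D_r=2^r\xi^{-2}$. Let $h\ge1$ be least with $\xi D_h\ge L$. Take nested grids of half-open cubes of sides $D_0,\dots,D_h$, with a common shift from $\xi\mathbb Z^d\cap[0,D_h)^d$. Keep the cells containing an agent or a target. Cells of level $0$ are *leaves*.

2. **Portals.** For $r<h$, put
$$\delta_r=\frac{\xi}{(h-r)^2},\qquad a_r=\frac{\xi D_r}{12d},\qquad b_r=\sqrt{\xi\delta_rD_r}.$$
A portal of a level-$r$ cell is a point within $\ell_\infty$-distance $D_r$ of the cell, with one coordinate in $a_r\mathbb Z$ and the others in $b_r\mathbb Z$. Their number is at most an integer
$$K_r=O_\xi\big((D_r(h-r)^2)^{(d-1)/2}\big).\tag{2}$$
Each portal has an *exit* copy and an *entry* copy. Top cells have no portals.

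3. **Arcs.** Arcs lead from an agent to the exits of its leaf. They lead from the exits of a cell to the exits of its parent and the entries of its siblings. They lead from the entries of a cell to the entries of its children or, for a leaf, to its targets. An arc of length $t$ multiplies the amount sent along it by $e^{-t}$.

4. **Plans.** A plan first chooses an allocation $\Pi_0$ of *committed* pairs, each within one leaf. Every other agent has one unit of supply. It spends a share $\omega_i$ on the outside option
$$o_i=\max\{\rho_jP_{ij}:\|\mathbf p_i-\mathbf q_j\|\ge L\},$$
where an empty maximum is zero, and it may send the rest along arcs. Each portal copy has a *throughput*, which is at most its arrivals and at least its departures. If target $j$ receives the amount $y_j$, the plan has value
$$\sum_j\rho_j\Big[1-e^{-y_j}\prod_{i:(i,j)\in\Pi_0}(1-P_{ij})\Big]+\sum_io_i\omega_i .$$

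The *worth* of a portal copy at $z$ is $\pi(z)$ times its throughput. Put $p_0=e^{-\sqrt dD_0}$. A plan is *regular* if the following conditions hold.

- **(a)** Each target has at most $\lceil p_0^{-1}\ln(1/\xi)\rceil$ committed agents. It has none if its priority is below $\xi p_0$ times the largest priority in its leaf.
- **(b)** For each cell of level $r<h$ there is $t\in\{0,\dots,n\}$ such that the worths of its exits are multiples of $tW\delta_r/(nK_r)$ and sum to at most $tW/n$. The same holds for its entries, possibly with another $t$.

## IV. Performance Guarantee and Lower Bound

All proofs are given in Appendix B.

### A. Performance Analysis

Screening makes an additive guarantee sufficient.

**Lemma 1.** Let $\mathrm{OPT}'$ be the optimum for the retained targets. If $\mathcal O(\Pi')\ge\mathrm{OPT}'-\epsilon^3W$, then Phase III returns utility at least $(1-2\epsilon)\mathrm{OPT}$.

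**Lemma 2.** For the rounded instance of Phase II, the following hold.

1. A plan of value $V$ yields, in polynomial time, an allocation of utility at least $(1-\xi)V$.
2. For some shift, some regular plan has value at least $\mathrm{OPT}'-O(\xi)W$.

**Theorem 1** *(Approximation Scheme).* For fixed $d\ge2$ and $\epsilon\in(0,1/2)$, Algorithm 1 solves Problem 1 with ratio $1-2\epsilon$ in deterministic time

$$n^{O(1)}\exp\big(O((\log N)^{(d-1)/2})\big).$$

The constants depend only on $d$ and $\epsilon$. In particular, Problem 1 has a PTAS for $d\le3$.

**Remark 2.** Dimension three leaves no slack: the dynamic program can afford only $O(1)$ bits per top-level portal, on average. Condition (b) achieves this by rounding worths instead of amounts.

### B. Computational Complexity Lower Bound

**Theorem 2** *(Optimality of the Exponent).* Assume ETH. For every $d\ge4$ and $\gamma<(d-1)/2$ there is $\epsilon>0$ such that no deterministic algorithm solves Problem 1 with ratio $1-\epsilon$ in time $n^{O(1)}\exp(O((\log N)^\gamma))$. This holds even if all priorities equal one.

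The proof has a logical step, a routing step, and a geometric step.

A *system* consists of $\nu$ equations $\sum_{v\in C}\sigma_v=1$ in $0/1$ variables, with $|C|\in\{2,3\}$. Variable $v$ occurs in $d_v$ equations, where $1\le d_v\le B$ for an absolute constant $B$.

For $\ell\ge2$, its *wire graph* has vertices $v^\pm$ and $C^\pm$. For each incidence $v\in C$ and each sign, a separate path of $\ell$ edges joins $v^\pm$ to $C^\pm$. These paths are *wires*, and their interior vertices are *relays*. Put $\mu_0=1/(8B)$. The first edge of a wire has mass $\mu_0$. Its last edge has mass $1/4+\zeta_C^\pm$, where

$$|C|\zeta_C^++(|C|-1)\mu_0=\tfrac14,\qquad |C|\zeta_C^-+\mu_0=\tfrac14 .\tag{3}$$

All other edges have mass $1/4$.

An *$\eta$-realization* is an instance whose targets are these vertices, with unit priorities, and whose agents are as follows.

- Each variable $v$ has one *switch*. Its detection probability is $1/e$ at $v^+$ and $v^-$, and at most $\eta$ elsewhere.
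- Each edge $f$ has a *group* of agents. Their probability is $P_f\le\eta$ at both ends of $f$, and at most $P_f/e$ elsewhere. The group size times $P_f$ is within $\eta$ of the mass of $f$.

**Lemma 3** *(Gap).* There are an explicit number $U\le M=O(\nu)$ and a constant $c>0$ such that every $\eta$-realization satisfies the following.

1. If the system is solvable, then $\mathrm{OPT}\ge U-O(\eta\nu)$.
2. If every assignment violates at least $\theta\nu$ equations, then $\mathrm{OPT}\le U-c\theta\nu+O(\eta\nu)$.

All constants depend only on $\ell$ and $B$.

Put $k=d-1$. A *layout* is an injective map $a\mapsto x_a$ from the incidences to $\mathbb Z^k$. Layouts $x,y$ are *linked* if there are integers $u_a,u'_a$ such that

$$S(a,b):=\|x_a-y_b\|^2-u_a-u'_b\quad\text{is }0\text{ for }a=b\text{ and at least }1\text{ for }a\ne b.\tag{4}$$

This relation is symmetric. Given integers $m\ge2$ and $s\ge1$, a *labeling* is a layout whose coordinates have $s$ digits in base $\beta=10m$, all from $\{0,\dots,m-1\}$.

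**Lemma 4** *(Routing).* For $k\ge2$, any two labelings are joined by a chain of $\tau=8s(2ks-1)$ links whose layouts lie in $[0,\beta^{s+1}]^k$. The chain and its integers $u,u'$ are computable in polynomial time.

**Lemma 5** *(Embedding).* Fix $k\ge2$ and $s\ge1$, and let $\ell=2\tau+2$. Every system has an $\eta$-realization that is an instance of Problem 1 in $\mathbb R^{k+1}$, with $\eta\to0$ as $\nu\to\infty$. Its size and construction time are $\exp(O(\nu^{(2s+2)/(ks-1)}))$.

## V. Application to Fuel-Limited Satellites

We now restore the fuel constraint of [9]. Satellite $i$ is a double integrator with initial velocity $\mathbf v_i$, and target $j$ coasts with velocity $\mathbf w_j$. We take the maneuver to be a rendezvous in position and velocity at time $1$. The least value of $\frac12\int_0^1\|\mathbf u\|^2dt$ for this maneuver is

$$\mathcal C_{ij}=2\big\|\mathbf v_i-\mathbf w_j+\tfrac32(\mathbf p_i-\mathbf q_j)\big\|^2+\tfrac32\|\mathbf p_i-\mathbf q_j\|^2.\tag{5}$$

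**Problem 2.** Maximize (1) subject to $\sum_{j:(i,j)\in\Pi}\mathcal C_{ij}\le E_i$ for every $i$.

**Theorem 3** *(Hardness with Fuel).* There is $\epsilon_0>0$ such that approximating Problem 2 in $\mathbb R^3$ with ratio $1-\epsilon_0$ is NP-hard. This holds with unit priorities and a common decay rate, even if each satellite can afford either of two targets, but not both and no other.

**Remark 3.** The constraint in Theorem 3 is a partition matroid, so $q=1$. The theorem therefore also covers the model of [10], in which fuel filters the admissible pairs and each agent takes one target.

## VI. Conclusion

With a common decay rate, one target per agent, and sufficient fuel, the ratio $1/2$ can be raised to $1-\epsilon$ in polynomial time for $d\le3$. Under ETH this fails in every higher dimension, and $(d-1)/2$ is the exact exponent of $\log N$. Binding fuel budgets rule out a PTAS in $\mathbb R^3$ unless $\mathrm P=\mathrm{NP}$.

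The algorithm is centralized, and its dependence on $\epsilon$ is impractical. The hardness gaps are small unspecified constants. Whether a PTAS exists in $\mathbb R^3$ with sufficient fuel and target-dependent decay rates remains open.

## Appendix

### A. Preliminaries

**(F1) Rounding.** For $x\ge0$ with $\sum_jx_{ij}\le1$, put
$$F(x)=\sum_j\rho_j\Big[1-\prod_i(1-x_{ij}P_{ij})\Big].$$
This function is affine in each row of $x$. Making the rows integral one at a time gives an allocation of utility at least $F(x)$.

**(F2) Stability.** Lowering the probability of an assigned pair $(i,j)$ by $t$ lowers (1) by at most $\rho_jt$. For retained targets, $\rho_jP_{ij}\le\pi(\mathbf p_i)$. Hence $\mathrm{OPT}'\le W$, and lowering all probabilities by a fraction $\xi$ costs at most $\xi W$.

**(F3) Hard systems.** There are constants $B$ and $\theta>0$ for which it is NP-hard to distinguish solvable systems from those in which every assignment violates at least $\theta\nu$ equations. Under ETH, this cannot be done in time $\exp(O(\nu^\alpha))$ for any $\alpha<1$.

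This follows from standard results. Under ETH, 3-SAT with $t$ clauses has no $2^{o(t)}$ algorithm [18]. Dinur's theorem [19] maps such a formula, in polynomial time, to one with $t(\log t)^{O(1)}$ clauses. The new formula is satisfiable if the old one is, and otherwise every assignment violates a constant fraction of its clauses. Occurrences can be bounded at a constant-factor cost in size and gap [20].

Finally, pass to exact equations as in [21]. Introduce each negation by $a+\bar a=1$, and replace a clause $a\vee b\vee c$ by
$$\bar a+u_1+u_2=1,\qquad b+u_2+u_3=1,\qquad \bar c+u_3+u_4=1$$
with fresh variables $u_1,\dots,u_4$. These equations are solvable exactly when the clause holds. Bounded occurrence preserves a constant gap.

### B. Proofs

#### 1) Proof of Lemma 1

The total decrease of $\sum_j\hat\rho_j$ in Phase I equals $F(\epsilon\mathbf 1_G)\le\mathrm{OPT}$. Throughout that phase, every retained target has $\hat\rho_j\ge\epsilon\rho_j$. Agent $i$ therefore causes a decrease of at least $\epsilon^2\pi(\mathbf p_i)$. Thus $W\le\epsilon^{-2}\mathrm{OPT}$.

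Let $x=(1-\epsilon)\mathbf 1_{\Pi'}+\epsilon\mathbf 1_G$. A discarded target contributes at least $\rho_j-\hat\rho_j\ge(1-\epsilon)\rho_j$ to $F(x)$. A retained target contributes at least $1-\epsilon$ times its utility under $\Pi'$, because $t\mapsto1-\prod_i(1-tP_{ij})$ is concave on $[0,1]$. Since $\mathrm{OPT}\le\mathrm{OPT}'+\sum_{j\text{ discarded}}\rho_j$, we obtain $F(x)\ge(1-\epsilon)^2\mathrm{OPT}$. Apply (F1). ∎

#### 2) Proof of Lemma 2

**(1)** The network is acyclic, so its flow decomposes into paths. Let $x'_{ij}$ be the share of agent $i$'s supply routed to $j$. The triangle inequality gives $y_j\le\sum_ix'_{ij}P_{ij}$. Let $x''$ place the share $\omega_i$ on a target attaining $o_i$, if there is one. Then
$$z_j:=\sum_ix''_{ij}P_{ij}\le Ne^{-L}=\xi,\qquad \sum_j\rho_jz_j=\sum_io_i\omega_i.$$

Let $A_j$ be the bracketed term of target $j$ in the value of the plan. The contribution of $j$ to $F(\mathbf 1_{\Pi_0}+x'+x'')$, divided by $\rho_j$, is at least
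$$1-(1-A_j)e^{-z_j}\ge A_j+(1-A_j)(z_j-z_j^2/2)\ge(1-z_j)(A_j+z_j).$$
Sum over $j$ and apply (F1).

**(2)** We transform an optimal allocation in four steps.

*Step 1: Choose the shift.* Call a pair *good* if its length is at least $\xi D_r$ at every level $r$ that separates its ends. A bad pair is separated at the lowest level where $\xi D_r$ exceeds its length. Under a uniformly random shift, this has probability at most $\sqrt d\,\xi$. By (F2), there is a shift for which deleting all bad pairs costs at most $\sqrt d\,\xi W$.

A good pair separated at level $h$ has length at least $L$. Replace it by the outside option, which loses nothing.

*Step 2: Commit pairs within leaves.* Every such pair has $P_{ij}\ge p_0$. If its target fails the priority test in (a), then $\rho_jP_{ij}\le\xi\pi(\mathbf p_i)$, and we delete it. Also delete agents beyond the allowed number at each target. Each such deletion costs at most $\xi\rho_jP_{ij}$, since the agents kept there all miss with probability at most $\xi$. The total cost is at most $\xi W$.

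*Step 3: Route the other pairs.* Let $r^*<h$ be the highest level separating a remaining pair. Its length is at least $\xi D_{r^*}$. Let $\mathbf u$ be its unit direction, and choose a coordinate in which $\mathbf u$ has magnitude at least $1/\sqrt d$.

For each $r\le r^*$, the segment contains a point at distance between $\xi D_r/4$ and $\xi D_r/3$ from $\mathbf p_i$ whose chosen coordinate lies in $a_r\mathbb Z$. Rounding the other coordinates to $b_r\mathbb Z$ gives a portal of the level-$r$ cell of $\mathbf p_i$. Do the same from $\mathbf q_j$. These portals form a network path from $i$ to $j$.

Consider an arc of this path, and let $r$ be the higher level of its portal ends. Its vector is $g\mathbf u+\mathbf w$, where $g\ge\xi D_r/12$ is the gap before rounding and $\|\mathbf w\|\le2\sqrt d\,b_r$. Therefore
$$\|g\mathbf u+\mathbf w\|\le g+\langle\mathbf u,\mathbf w\rangle+\frac{\|\mathbf w\|^2}{2g}\le g+\langle\mathbf u,\mathbf w\rangle+24d\,\delta_r .$$
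The vectors $\mathbf w$ sum to zero along the path. Each level is charged at most three times, and $\sum_r\delta_r\le2\xi$. The total detour is thus $O(\xi)$.

Send the agent's unit along this path. It delivers $y\ge e^{-O(\xi)}P_{ij}$, which acts as a detection probability $1-e^{-y}$. The pair has length at least $\xi D_0=1/\xi$, so $P_{ij}\le\xi$. Hence $1-e^{-y}\ge(1-O(\xi))P_{ij}$, and the total cost is $O(\xi)W$.

*Step 4: Round the throughputs.* Process the layers in path order: exits of levels $0,\dots,h-1$, then entries of levels $h-1,\dots,0$. The definition of $\pi$ gives $\pi(z')e^{-\|z-z'\|}\le\pi(z)$. A path meets each layer at most once, so every layer has total worth at most $W$.

If a cell has worth $w$ in the current layer, set $t=\lceil nw/W\rceil$. These integers sum to at most $2n$ over the layer. Round each worth down as in (b), and scale the downstream flows accordingly. This discards worth at most $2\delta_rW$ in a layer of level $r$.

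Discarding worth $w'$ lowers $\sum_j\rho_jy_j$, and hence the value, by at most $w'$. All layers together cost at most $8\xi W$. The resulting plan is regular. ∎

#### 3) Proof of Theorem 1

Rounding positions and priorities changes every utility by $O(\xi)W$, and changes $W$ by a factor $1+O(\xi)$. By Lemmas 1 and 2, it suffices to find a regular plan within $O(\xi)W$ of the best one, for each of the $(D_h/\xi)^d$ shifts.

A *state* of a cell specifies its exit and entry throughputs. By (b), the number of choices for either vector is at most
$$(n+1)\binom{K_r+\lfloor K_r/\delta_r\rfloor}{K_r}\le(n+1)(2e/\delta_r)^{K_r}.$$
Write $t=h-r\ge1$. By (2) and $D_h=O_\xi(\log N)$,
$$K_r\ln\frac{2e}{\delta_r}=O_\xi\Big(D_h^{(d-1)/2}\,2^{-t(d-1)/2}\,t^{d-1}\ln(2t)\Big)=O_\xi\big((\log N)^{(d-1)/2}\big).$$

For each cell and state, we compute the best value contributed by its targets and by its agents' outside options.

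*Internal cells.* Enumerate the states of the at most $2^d$ children. A linear program checks whether the arcs among the children's portals and the cell's own portals can carry the specified throughputs. Maximize the sum of the children's values over the feasible choices. The arrivals of each portal copy occur in only one such subproblem, as do its departures, so the choices combine consistently.

*Leaves.* A leaf has $O_\xi(1)$ possible positions. By (a), only $O_\xi(1)$ priority values can receive committed agents, and each target receives $O_\xi(1)$ of them. Agents at the same position are interchangeable, as are targets with the same position and priority. Up to these symmetries, there are $n^{O_\xi(1)}$ committed allocations. For each one, the remaining task is to maximize a concave function over a polytope. Piecewise-linear interpolation solves it within $\xi W/n$ in polynomial time. The errors over all leaves total at most $\xi W$.

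For finite precision, measure amounts by worth divided by $W$, using $\rho_jy_j/W$ at targets. The arc factors then lie in $[0,1]$, and paths have at most $2h+1$ arcs. Rounding these factors down by at most $\xi/(2h+1)$ costs $O(\xi)W$. The other quantities likewise need only polynomially many bits.

There are at most $n(h+1)$ cells, which gives the time bound. The case $d=1$ embeds in the plane. ∎

#### 4) Proof of Lemma 3

Measure agents from the group of $f$ by their *mass*, which is their number times $P_f$. For probabilities $P_i\le\eta$,
$$0\le e^{-\sum P_i}-\prod(1-P_i)\le\eta\sum P_i.$$
The total mass is $O(\nu)$. A switch that is idle or sent elsewhere can be returned to $v^+$ at a cost of at most $\eta$.

Up to an error of $O(\eta\nu)$, we may therefore treat each group as its exact, divisible mass and assume that each switch serves $v^+$ or $v^-$. Call the other of these two targets *open*, and put $\sigma_v=1$ exactly when $v^+$ is open.

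Let $g(y)=1-e^{-y}$, and let $\mathcal R$ consist of the relays and the targets $C^\pm$. Define
$$U=\sum_v\big[e^{-1}+g(d_v\mu_0)\big]+|\mathcal R|\,g(1/4).$$

**(1)** Set the switches according to a solution. Each open target takes all its first edges, and every other first edge gives its mass to the first relay. Each relay tops itself up to $1/4$ from its next edge, and the rest of that edge moves forward.

A wire then delivers $\zeta_C^\pm$ if its start is open, and $\zeta_C^\pm+\mu_0$ otherwise. Exactly one variable of $C$ equals one, so by (3) both $C^+$ and $C^-$ receive $1/4$. The utility is $U$.

**(2)** For $j\in\mathcal R$, let $y_j$ be the mass received from incident edges. Let $\Delta$ be the total mass that open targets fail to receive from their incident edges. Let $w$ be the mass that is idle, is sent to a nonincident target, or is sent to a target served by a switch.

Each unit of $w$ earns at most $1-e^{-1}$. Since $d_v\mu_0\le1/8$, concavity shows that each unit of $\Delta$ loses at least $e^{-1/8}$. By (3), the total mass is $\sum_vd_v\mu_0+|\mathcal R|/4$. Hence $\sum_{j\in\mathcal R}(y_j-1/4)=\Delta-w$.

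Put $\psi(y)=g(1/4)+e^{-1/4}(y-1/4)-g(y)$. This function is nonnegative and convex, and it vanishes only at $1/4$. The utility is at most
$$U-e^{-1/8}\Delta+(1-e^{-1})w+e^{-1/4}(\Delta-w)-\sum_{j\in\mathcal R}\psi(y_j)\;\le\;U-\frac{\Delta+w}{10}-\sum_{j\in\mathcal R}\psi(y_j).\tag{6}$$

Let $T_C$ consist of $C^+$ and the relays on its wires. Let $\Delta_C$ and $w_C$ be the parts of $\Delta$ and $w$ arising from these wires. The wires have total mass $|T_C|/4+\mu_0$, so
$$\sum_{j\in T_C}(y_j-1/4)=\mu_0\Big(1-\sum_{v\in C}\sigma_v\Big)+\Delta_C-w_C .$$
Suppose $C$ is violated. Since $|T_C|\le3\ell$, either $\Delta_C+w_C\ge\mu_0/2$, or some $j\in T_C$ has $|y_j-1/4|\ge\mu_0/(6\ell)$. Either case costs a positive constant in (6). Different equations use disjoint edges and disjoint sets $T_C$, so these costs add. ∎

#### 5) Proof of Lemma 4

Given numbers $\varphi_a$ with $2\varphi_a\in\mathbb Z$, set
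$$u_a=\|x_a\|^2-2\varphi_a,\qquad u'_a=\|x_a-y_a\|^2-u_a.$$
Then
$$S(b,a)=2\big[\varphi_b-\varphi_a-\langle y_a,x_b-x_a\rangle\big].\tag{7}$$
Below, $\Delta$ denotes the value at $b$ minus the value at $a$, for $a\ne b$. Put $Q=\beta^s$. Every coordinate of a labeling lies in $[0,Q/9]$. We use two moves, both of which preserve injectivity.

*Move A: Append a lowest digit.* Replace one coordinate $X_a$ of a layout $x$ by $\beta X_a+\alpha_a$, for arbitrary $\alpha_a\in\{0,\dots,m-1\}$. With $2\varphi=\|x\|^2+(\beta-1)X^2$, expression (7) equals
$$\|\Delta x\|^2+(\beta-1)(\Delta X)^2-2\alpha_a\Delta X\ge\|\Delta x\|^2\ge1 .$$

*Move B: Copy a highest digit.* Suppose $x_a=\bar x_a+Qt_a\mathbf e_1$ is a layout, with $t_a$ an integer and $\bar x_a\in[0,Q/9]^k$. Put $\mathbf e=\mathbf e_1+\mathbf e_2$ and $y_a=\bar x_a+Qt_a\mathbf e$. With $2\varphi=\|\bar x\|^2+2Qt\langle\mathbf e,\bar x\rangle+Q^2t^2$, expression (7) equals
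$$\|\Delta\bar x\|^2+Q^2(\Delta t)^2+2Q\,\Delta t\big(\langle\mathbf e,\bar x_b\rangle-\langle\mathbf e_1,\bar x_a\rangle\big)\ge\|\Delta\bar x\|^2+\tfrac59Q^2(\Delta t)^2\ge1 .$$
The same argument applies to any ordered pair of distinct coordinates.

*Shifting digits.* Choose two coordinates $X,Y$ of a labeling. List the digits of $X$ from lowest to highest, followed by those of $Y$ from highest to lowest, as $\alpha_1,\dots,\alpha_{2s}$. A *shift* replaces this list by $\alpha_0,\dots,\alpha_{2s-1}$, where $\alpha_0$ may depend on the incidence. Suppose the result $X',Y'$ is again injective, together with the unchanged coordinates. Then
$$\beta X+\alpha_0=X'+Q\alpha_s,\qquad \beta Y'+\alpha_{2s}=Y+Q\alpha_s.$$
The shift therefore takes four links:
$$(X,Y)\xrightarrow{A}(X'+Q\alpha_s,Y)\xrightarrow{B}(X'+Q\alpha_s,Y+Q\alpha_s)\xleftarrow{B}(X',Y+Q\alpha_s)\xleftarrow{A}(X',Y').$$
All coordinates stay in $[0,\beta^{s+1}]$.

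*Changing one digit position.* Suppose two labelings differ in only one digit position. Perform $2s$ shifts on a pair of coordinates containing that position. Each shift reinserts the digit it drops, except that the digit to be changed is reinserted with its new value. Every intermediate labeling arises from one of the two given labelings by permuting digit positions, so it is injective. This takes $8s$ links.

*Changing all digits.* Any two injective maps into $\{0,\dots,m-1\}^T$ are joined, through injective maps, by changes of positions $1,2,\dots,T,\dots,2,1$. We recall the argument [15]. The case $T=1$ is immediate.

For $T>1$, form a bipartite multigraph with one edge per incidence, joining the last $T-1$ digits of its initial and final labels. Degrees are at most $m$, so König's theorem gives a proper edge coloring with $m$ colors. Change the first digit to the color. Within each color class, both suffix maps are injective, so induction applies to all classes simultaneously. Finally, change the first digit to its final value.

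Taking $T=ks$ gives $8s(2ks-1)$ links. ∎

#### 6) Proof of Lemma 5

Take $m=\Theta(\nu^{1/(ks-1)})$ with $m^{ks-1}\ge3\nu$ and $m\ge\max\{B,3\}$. Give the variables distinct $ks$-digit labels $z_v$ whose first coordinate has lowest digit zero. Do the same for the equations, obtaining $z_C$.

Label the incidences of $v$ by $z_v,z_v+\mathbf e_1,\dots$, and call this labeling $x^0$. Define $x^\tau$ in the same way from the $z_C$. For an incidence $a$ of $v$ and any $v'\ne v$,
$$\|x_a^0-z_{v'}\|^2-\|x_a^0-z_v\|^2\ge1.\tag{8}$$
Indeed, the first coordinates of $z_v$ and $z_{v'}$ are either equal or at least $\beta$ apart, while the offset is less than $m$. The analogous inequality holds for $x^\tau$.

Join the two labelings by layouts $x^0,\dots,x^\tau$ from Lemma 4. Put
$$R=k\beta^{s+1},\qquad H=16R^2,\qquad \Lambda=8R.$$
All distances between layout points are at most $R$, and $\Lambda^2=4H$.

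Call the last coordinate of $\mathbb R^{k+1}$ the *height*. Place

- $v^+$ at $(\Lambda z_v,0)$ and its switch at $(\Lambda z_v,-1)$;
- a relay of incidence $a$ at $(\Lambda x_a^r,(r+1)H)$, for each $0\le r\le\tau$;
- $C^+$ at $(\Lambda z_C,(\tau+2)H)$.

One more relay will be placed between consecutive relays of each wire. The negative half of the construction is the reflection in height $-1$.

We construct, for each edge, a ball with both ends on its boundary and every other target at distance at least $1$ from the ball. The *power* of a point is its squared distance from the center minus the squared radius. For radius at most $H$, power at least $4H$ guarantees the required distance.

*Middle edges.* Consider a link $x,y$, and translate its two layers to heights $0$ and $H$. By (4), $u_a-u_b\le R^2$. Adding a constant to $u$ and subtracting it from $u'$, we may assume $0\le u_a\le R^2$ and $|u'_a|\le R^2$. Set
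$$r_a=H/4+2u_a,\qquad r'_a=H/4+2u'_a.$$
Both lie in $[H/8,3H/8]$.

Let $\mathcal B_a$ have center $(\Lambda x_a,r_a)$ and radius $r_a$. Let $\mathcal B'_b$ have center $(\Lambda y_b,H-r'_b)$ and radius $r'_b$. The squared distance between these centers, minus $(r_a+r'_b)^2$, equals
$$4H\|x_a-y_b\|^2+H^2-2H(r_a+r'_b)=4H\,S(a,b).\tag{9}$$
Thus $\mathcal B_a$ and $\mathcal B'_a$ are externally tangent, while $\mathcal B_a$ and $\mathcal B'_b$ are at least $1$ apart for $a\ne b$. Place the extra relay of $a$ at the point of tangency. Its coordinates are rational, and its height lies in $[H/4,3H/4]$.

The ball $\mathcal B_a$ passes through this relay and $(\Lambda x_a,0)$. Every other relay at height $0$ has power $4H\|x_a-x_b\|^2\ge4H$. Every other tangency point of this link lies in some $\mathcal B'_b$ with $b\ne a$. All remaining targets are at least $H/4$ outside the height range $[0,3H/4]$, which contains $\mathcal B_a$. The argument for $\mathcal B'_a$ is symmetric.

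*End edges.* For an incidence $a$ of $v$, take the ball with radius
$$r=H/2+2\|x_a^0-z_v\|^2\in[H/2,5H/8]$$
and center $(\Lambda x_a^0,H-r)$. It passes through $v^+$ and $(\Lambda x_a^0,H)$.

The other relays at height $H$ have power at least $4H$. By (8), so do the other positive variable targets. Each negative variable target has power at least $4(H-r)+4\ge2r+1$, and hence distance at least $1$ from the ball. All remaining targets are at least $H/4$ outside the height range $[-H/4,H]$, which contains the ball. The last edge of each wire is treated in the same way, upside down.

Now put each group at the center of its ball. If the radius is $r$, then $P_f=e^{-r}$, and the probability at every other target is at most $P_f/e$. Each switch is at distance $1$ from its two targets and at least $\Lambda$ from the others. All radii lie in $[H/8,H]$, and $H/8\ge\Lambda$. We obtain an $\eta$-realization with $\eta=e^{-\Lambda}$ and $O(\nu e^H)$ agents. Finally, $H=\Theta(\nu^{(2s+2)/(ks-1)})$. ∎

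#### 7) Proof of Theorem 2

Here $k=d-1\ge3$, so we may assume $1\le\gamma<k/2$. Choose a constant $s$ such that
$$\alpha:=\frac{\gamma(2s+2)}{ks-1}<1.$$
This fixes $\ell$. Apply Lemma 5 to a system from (F3).

By Lemma 3, for large $\nu$, the optima in the two cases of (F3) are separated by at least $c\theta\nu/2$, and both are $O(\nu)$. For a suitable constant $\epsilon>0$, a $(1-\epsilon)$-approximation distinguishes them. Constructing the instance and running the hypothesized algorithm would take time $\exp(O(\nu^\alpha))$. This contradicts (F3). ∎

#### 8) Proof of Theorem 3

Use the wire graph with $\ell=2$. Number its vertices $1,\dots,M$, place all targets at the origin, and give target $t$ the velocity $\mathbf w_t=(t,t^2,t^3)$.

For distinct $j,j'$, write $a=j+j'$ and $b=jj'$. The polynomial
$$(t-j)^2(t-j')^2\,(t^2+2at+1+3a^2-2b)$$
has the form $t^6+t^4+{}$(terms of degree at most three). It therefore equals $\|\mathbf w_t-\mathbf c\|^2$ plus a constant, for some rational $\mathbf c\in\mathbb R^3$. For $t>0$, it vanishes at $j$ and $j'$ and is positive elsewhere.

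To create a satellite for the pair $\{j,j'\}$, set
$$\mathbf p_i=(r,0,0),\qquad \mathbf v_i=\mathbf c-\tfrac32\mathbf p_i.$$
By (5), $\mathcal C_{it}=2\|\mathbf w_t-\mathbf c\|^2+\frac32r^2$. With $E_i=\mathcal C_{ij}=\mathcal C_{ij'}>0$, the satellite can afford either $j$ or $j'$, but not both and no other target. Its detection probability is $e^{-r}$.

Use $r=1$ for the switches and a large integer constant $r_0$ for the groups. Treating unaffordable pairs as having probability zero gives an $e^{-r_0}$-realization with $O(\nu)$ satellites. For large enough $r_0$, Lemma 3 and (F3) give a constant NP-hardness gap. ∎

## References

[1] A. S. Manne, "A target-assignment problem," *Oper. Res.*, vol. 6, 1958.

[2] A. Kline, D. Ahner, and R. Hill, "The weapon-target assignment problem," *Comput. Oper. Res.*, vol. 105, 2019.

[3] S. P. Lloyd and H. S. Witsenhausen, "Weapons allocation is NP-complete," in *Proc. Summer Computer Simulation Conf.*, 1986.

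[4] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Program. Study*, vol. 8, 1978.

[5] G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[6] U. Feige and J. Vondrák, "The submodular welfare problem with demand queries," *Theory Comput.*, vol. 6, 2010.

[7] N. Kell and K. Sun, "Approximations for indivisible concave allocations with applications to Nash welfare maximization," in *Proc. AAAI*, 2023.

[8] M. Gibson, G. Kanade, E. Krohn, and K. Varadarajan, "Quasi-polynomial time approximation schemes for target tracking," arXiv:0907.1080.

[9] J. Liu, F. Li, X. Jin, and Y. Tang, "Distributed task allocation for multi-agent systems: A submodular optimization approach," arXiv:2412.02146.

[10] J. Liu, F. Li, X. Jin, Y. Tang, R. Carli, and L. Ballotta, "Energy-aware distributed task allocation via local submodular maximization," arXiv:2611.34293.

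[11] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, 1998.

[12] H. Le and S. Solomon, "Truly optimal Euclidean spanners," in *Proc. FOCS*, 2019.

[13] B. Engquist and L. Ying, "Fast directional multilevel algorithms for oscillatory kernels," *SIAM J. Sci. Comput.*, vol. 29, 2007.

[14] T. Glimm and V. Oliker, "Optical design of two-reflector systems, the Monge–Kantorovich mass transfer problem and Fermat's principle," *Indiana Univ. Math. J.*, vol. 53, 2004.

[15] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[16] T. Ebenlendr, M. Krčál, and J. Sgall, "Graph balancing: A special case of scheduling unrelated parallel machines," *Algorithmica*, vol. 68, 2014.

[17] J. Erickson, "Nice point sets can have nasty Delaunay triangulations," *Discrete Comput. Geom.*, vol. 30, 2003.

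[18] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[19] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[20] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[21] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. STOC*, 1978.
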